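# One eraser for every norm: LEACE and the maximal projection constants

Claude

*Autonomous unpublished manuscript*

## Abstract

LEACE removes a concept with an affine edit that is smallest in every inner-product norm at once. We ask how well a single eraser can serve *all* norms, and answer the question exactly. For a concept of rank $r$, LEACE is within a factor $\lambda(r)$ of the best affine eraser in every norm, where $\lambda(r)\le\sqrt r$ is the maximal projection constant of Banach space theory. No label-free eraser, even a nonlinear or randomized one, has a better worst-case guarantee. The factor is $1$ for two classes, $4/3$ for three, and the golden ratio for four. We construct erasers attaining the same sharp factor when the mean square is replaced by any $p$-th moment. For general monotone averages, such as the worst group's mean, the optimal factor jumps to $\Theta(r^{3/4})$. For log-concave classes with a common covariance, LEACE's worst-case factor falls to $\Theta(\log r)$. None of these bounds depends on the embedding dimension.

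## 1 Introduction

A concept eraser should change an embedding as little as it can, but the meaning of "little" depends on who reads the embedding next. A user who cares about the largest change in any logit measures an edit $x$ by $\|Bx\|_\infty$, for some readout matrix $B$. A user who cares about the total change in a set of linear features measures it by $\|Bx\|_1$. The eraser is often fixed before either user is known.

Belrose et al. [2] showed that this uncertainty costs nothing when the norm comes from an inner product: one affine eraser, LEACE, is optimal for all such norms. The two norms above are not of this kind. Approximating them by ellipsoids gives only a factor $\sqrt d$, where the embedding dimension $d$ may be in the thousands.

Here we determine the price of not knowing the norm. We call an eraser **$\rho$-competitive** if, in every norm, its edit is at most $\rho$ times as large as that of the best affine eraser for that norm. The optimal $\rho$ turns out to be a classical quantity, the maximal projection constant, and LEACE attains it (§3).

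We then vary how edit sizes are averaged over the data (§4). This leads to a version of the Kadec–Snobar theorem for Banach lattices, whose sharp exponent is $3/4$ in place of the usual $1/2$. Finally, we show that LEACE is exponentially closer to optimal on log-concave data (§5). Appendix A discusses earlier work and the origins of our tools.

## 2 Preliminaries

Let $X$ be a random vector in $\mathbb R^d$ with mean $\mu$ and finite covariance $\Sigma_{XX}$. Let $Z$ be a one-hot label with $k$ classes. The **concept subspace** is $S=\mathrm{colsp}(\Sigma_{XZ})$, the span of the centered class means. Its dimension $r\le k-1$ is the **rank** of the concept, and we assume $r\ge1$. We write $|\cdot|$ for the Euclidean norm and $C,c>0$ for universal constants.

**Definition 2.1 (Edit).** An *edit* is an integrable random vector $\Delta$ with $\mathrm{Cov}(\Delta,Z)=\Sigma_{XZ}$. It is *affine* if $\Delta=A(X-\mu)+b$. It is *label-free* if it is conditionally independent of $Z$ given $X$.

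By [2, §3], $\Delta$ is an edit exactly when $X-\Delta$ linearly guards $Z$. In the affine case the condition is that $As=s$ for all $s\in S$. Label-free edits cover all nonlinear and randomized erasers that see only $X$.

Let $W=(\Sigma_{XX}^{1/2})^+$, and let the columns of $O\in\mathbb R^{d\times r}$ be an orthonormal basis of $WS$. The edit made by LEACE is
$$\Delta_{\rm LS}=W^+O\xi,\qquad \xi=O^TW(X-\mu).$$
Since $S\subseteq\mathrm{colsp}(\Sigma_{XX})$, the columns of $W^+O$ lie in $S$, and $\mathbb E[\xi\xi^T]=I_r$.

**Definition 2.2 (Competitiveness).** The *cost* of an edit in a seminorm $N$ is
$$\mathrm{cost}_N(\Delta)=L\big(N(\Delta)\big).$$
The *aggregator* $L$ is $L_2(f)=(\mathbb E f^2)^{1/2}$ unless we say otherwise. An edit $\Delta$ is *$\rho$-competitive* if $\mathrm{cost}_N(\Delta)\le\rho\,\mathrm{cost}_N(\Delta')$ for every seminorm $N$ and every affine edit $\Delta'$.

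Allowing only norms gives the same notion, since $N+\delta|\cdot|\to N$ as $\delta\to0$. Taking $N=\mathrm{dist}(\cdot,S)$ and $\Delta'=\Delta_{\rm LS}$ shows that **a competitive edit takes values in $S$** almost surely.

**Definition 2.3 (Maximal Projection Constant).** $\lambda(r)$ is the least number such that, for every $n$, every $r$-dimensional subspace of $\ell_\infty^n$ is the range of a projection of norm at most $\lambda(r)$.

Kadec and Snobar [16] proved $\lambda(r)\le\sqrt r$, which is asymptotically sharp [17]. The following values are known [6, 9]. The value $4/3$ was conjectured by Grünbaum [12].

| rank $r$ | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| $\lambda(r)$ | $1$ | $4/3$ | $(1+\sqrt5)/2$ | $5/2$ | $14/3$ |

We use the formula of Chalmers and Lewicki [5], as stated in [9, Theorem 1.1]:
$$\lambda(r)=\sup\sum_{i,j=1}^n t_it_j|\Pi_{ij}|.\tag{1}$$
The supremum is over all $n$, all unit vectors $t\in\mathbb R^n$ with nonnegative entries, and all orthogonal projections $\Pi\in\mathbb R^{n\times n}$ of rank $r$.

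## 3 Theoretical Results

For the mean-square cost we prove three statements.

1. LEACE is $\lambda(r)$-competitive on every distribution (§3.1).
2. No label-free eraser guarantees a smaller factor (§3.2).
3. If the competitors must also edit within $S$, the optimal factor is exactly $(1+\sqrt r)/2$, and LEACE again attains it (§3.3).

### 3.1 LEACE Is Competitive in Every Norm

**Theorem 3.1.** *LEACE is $\lambda(r)$-competitive. In particular, for a binary concept it is an optimal affine eraser in every norm.*

*Proof.* Let $\Delta=A(X-\mu)+b$ be an affine edit. Since $A$ fixes $S$, we have $\mathbb E[\Delta\xi^T]=A\Sigma_{XX}WO=AW^+O=W^+O$. Therefore
$$\Delta_{\rm LS}=\mathbb E[\Delta\xi^T]\,\xi.\tag{2}$$
Let $K$ be the integral operator on $L_2(\mathbb P)$ with kernel $|\langle\xi(\omega),\xi(\omega')\rangle|$. Applying the triangle inequality to (2) gives the pointwise bound
$$N(\Delta_{\rm LS}(\omega))\le\int|\langle\xi(\omega),\xi(\omega')\rangle|\,N(\Delta(\omega'))\,d\mathbb P(\omega').$$
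Hence $\mathrm{cost}_N(\Delta_{\rm LS})\le\|K\|\,\mathrm{cost}_N(\Delta)$, and it remains to show $\|K\|\le\lambda(r)$.

Suppose first that $\xi$ takes finitely many values $\xi_i$, with probabilities $w_i$. Since $\sum_iw_i\xi_i\xi_i^T=I_r$, the matrix $\Pi_{ij}=\sqrt{w_iw_j}\,\langle\xi_i,\xi_j\rangle$ is an orthogonal projection of rank $r$. The norm of $K$ equals that of the symmetric nonnegative matrix $(|\Pi_{ij}|)$. By Perron–Frobenius and (1), this is at most $\lambda(r)$.

In general, approximate $\xi$ in $L_2$ by finitely valued vectors, renormalized to have second-moment matrix $I_r$. The kernels converge in $L_2(\mathbb P\otimes\mathbb P)$, so the operators converge in norm. ∎

Intuitively, (2) says that LEACE is a signed average of *every* other affine eraser, with weights that do not depend on the competitor. The number $\|K\|$ can be computed from a dataset, and it certifies LEACE on that dataset for all norms at once.

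### 3.2 No Label-Free Eraser Does Better

The following lemma supplies the labels for the lower bounds in §3 and §4.

**Lemma 3.2.** *Let $X$ be finitely supported, let $Y$ be an $\mathbb R^d$-valued function of $X$ with mean zero, and put $Q=\mathbb E[XY^T]$. Let $S$ be an $r$-dimensional subspace with $QS=S$. Then there is a label with $r+1$ equally likely classes and concept subspace $S$, such that every $S$-valued label-free edit satisfies*
$$\mathbb E\langle\Delta,Y\rangle=\mathrm{tr}(Q|_S).$$

*Proof.* Take a basis $v_1,\dots,v_r$ of $S$ and put $v_{r+1}=-\sum_{j\le r}v_j$. For small $\delta>0$, define
$$\mathbb P(Z=j\mid X)=\tfrac1{r+1}+\delta\langle Y,v_j\rangle.$$
Then $\mathrm{Cov}(X,Z_j)=\delta Qv_j$, so the concept subspace is $QS=S$.

A label-free $\Delta$ has $\mathrm{Cov}(\Delta,Z_j)=\delta\,\mathbb E[\Delta Y^T]v_j$. If it is an edit, $\mathbb E[\Delta Y^T]$ therefore agrees with $Q$ on $S$. If it is also $S$-valued, this matrix has range in $S$, so its trace is the trace of its restriction to $S$. ∎

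**Theorem 3.3.** *For every $r$ and $\varepsilon>0$ there are a finitely supported $X$ and a concept of rank $r$ with $r+1$ classes for which no label-free edit is $(\lambda(r)-\varepsilon)$-competitive. This holds for each aggregator $L_p$, $1\le p\le\infty$.*

*Proof.* By (1), choose $d$, $\Pi\in\mathbb R^{d\times d}$ and a unit vector $t$ with strictly positive entries such that $\sum t_it_j|\Pi_{ij}|>\lambda(r)-\varepsilon$. Put $D=\mathrm{diag}(t)$. A small perturbation of the sign matrix of $\Pi$ gives a symmetric invertible $B$, with entries in $[-1,1]$, such that
$$\mathrm{tr}(DBD\,\Pi)>\lambda(r)-\varepsilon.$$
By Ky Fan's maximum principle, the $r$ largest eigenvalues of $DBD$ sum to more than $\lambda(r)-\varepsilon$.

Let $Y=\pm e_i$, each sign with probability $t_i^2/2$, and let $X=BY$. Then $Q=BD^2$ is invertible and similar to $DBD$. Let $S$ be spanned by $r$ independent eigenvectors for its $r$ largest eigenvalues, and apply Lemma 3.2. A competitive label-free edit is $S$-valued, and $\|Y\|_1=1$, so
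$$L_p(\|\Delta\|_\infty)\ge\mathbb E\langle\Delta,Y\rangle>\lambda(r)-\varepsilon.$$
The affine edit $\Delta'=X$ has $\|\Delta'\|_\infty\le1$ everywhere. ∎

**An example with three classes.** Let $X$ be uniform on six vertices of the cube, divided into the classes
$$\{(1,-1,\pm1)\},\qquad\{(\pm1,1,-1)\},\qquad\{(-1,\pm1,1)\}.$$
The concept subspace is the plane $x_1+x_2+x_3=0$. It is an eigenspace of $\Sigma_{XX}$, so $\Delta_{\rm LS}$ is the orthogonal projection of $X$ onto it. LEACE therefore moves every point by $4/3$ in $\ell_\infty$. Sending every point to the origin also erases the concept, and moves each point by only $1$.

### 3.3 Edits Within the Concept Subspace Have a Smaller Constant

One may prefer to compare only with erasers that change nothing modulo $S$. When $\Sigma_{XX}$ is nonsingular, their linear parts are exactly the projections with null space $S$.

**Theorem 3.4.** *Restrict the competitors $\Delta'$ in Definition 2.2 to $S$-valued affine edits. Then LEACE is $\frac{1+\sqrt r}2$-competitive. For every $r$ there is a concept of rank $r$ on which no label-free edit has a smaller factor.*

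*Proof.* We may assume $N$ is a norm. By John's theorem, $S$ has an inner-product norm $E$ with $E\le N\le\sqrt r\,E$. Let $\Delta$ be an $S$-valued affine edit. By (2), $\Delta_{\rm LS}$ is obtained by projecting each coordinate of $\Delta$ orthogonally in $L_2(\mathbb P)$ onto the span of the coordinates of $\xi$. The reflection $\widetilde\Delta=2\Delta_{\rm LS}-\Delta$ thus has the same $E$-cost as $\Delta$. Hence
$$\mathrm{cost}_N(\Delta_{\rm LS})\le\tfrac12\mathrm{cost}_N(\Delta)+\tfrac12\mathrm{cost}_N(\widetilde\Delta)\le\tfrac{1+\sqrt r}2\,\mathrm{cost}_N(\Delta).$$

For the lower bound, let $U$ be uniform on $\{\pm1\}^r$. Let $V=\sqrt r\,U_Je_J$, where $J$ is an independent uniform index. Then $\mathbb E[UU^T]=\mathbb E[VV^T]=I$ and $\mathbb E[UV^T]=I/\sqrt r$. Take
$$X=(U,V),\qquad Y=\tfrac12(U+V,\,U+V),\qquad S=\{(x,x):x\in\mathbb R^r\}.$$
The matrix $Q$ acts on $S$ as the scalar $1+1/\sqrt r$. With the labels of Lemma 3.2, a $\rho$-competitive label-free edit has the form $(f,f)$, where
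$$r+\sqrt r=\mathbb E\langle f,U+V\rangle\le\mathbb E\|f\|_1+\sqrt r\,\mathbb E\|f\|_\infty.$$
Both $(U,U)$ and $(V,V)$ are $S$-valued affine edits. Comparison with the first in $\ell_\infty$ gives $\mathbb E\|f\|_\infty\le\rho$. Comparison with the second in $\ell_1$ gives $\mathbb E\|f\|_1\le\rho\sqrt r$. Thus $r+\sqrt r\le2\rho\sqrt r$. ∎

**Implications for prior work.** Full-rank SAL [21] and Mean Projection [13] subtract the orthogonal projection onto $S$. They have no guarantee depending only on $r$. For example, let $S$ be the diagonal of $\mathbb R^2$ and let $X$ be centered. Their edit is $\frac12(X_1+X_2)(1,1)$, while $X_1(1,1)$ is also an edit, and $\mathrm{Var}(X_2)/\mathrm{Var}(X_1)$ can be arbitrarily large.

### 3.4 Extension to Nonlinear and Oracle Erasers

Suppose the coordinates of an edit may be drawn from any closed subspace $\mathcal U\subseteq L_2(\mathbb P)$ containing the affine functions of $X$. Project the centered coordinates of $Z$ onto $\mathcal U$, and let $\xi$ be an orthonormal basis of their span. The erasure constraint becomes $\mathbb E[\Delta\xi^T]=\mathbb E[X\xi^T]$, so the least-squares edit again satisfies (2).

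Since $\xi$ has at most $k-1$ coordinates and $\lambda$ is nondecreasing, this edit is within $\lambda(k-1)$ of the best edit from $\mathcal U$, in every norm. Taking $\mathcal U=L_2(\mathbb P)$ covers Oracle LEACE [2].

## 4 Concept Erasure Beyond Least Squares

The mean square is only one way to combine the displacements of individual points. One may care about the largest displacement, or about the group of people whose embeddings move most.

In this section $X$ takes $n<\infty$ values, as it does on a dataset, and we identify functions of $X$ with vectors in $\mathbb R^n$. The aggregator may be any **monotone norm** $L$ on $\mathbb R^n$, meaning that $L(f)\le L(g)$ whenever $|f_i|\le|g_i|$ for all $i$. Examples are the moments $L_p$ and the **worst-group mean** $\max_j\mathbb E[\,|f|\mid\text{group }j\,]$.

### 4.1 Derivation of the Eraser

We look for a replacement for the averaging operator in (2). Write $T^{\rm abs}$ for the matrix $(|T_{ij}|)$. The *regular norm* $\|T\|_{\rm reg}$ is the operator norm of $T^{\rm abs}$ on $(\mathbb R^n,L)$.

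**Theorem 4.1.** *Let $\mathcal U_0\subset\mathcal U\subseteq\mathbb R^n$ be subspaces with $\dim(\mathcal U/\mathcal U_0)=r$. There is a matrix $T$ with*
$$T\mathcal U_0=0,\qquad(T-I)\,\mathcal U\subseteq\mathcal U_0,\tag{3}$$
*and $\|T\|_{\rm reg}\le r^{3/4}$. If $L=L_p$ for some $1\le p\le\infty$, the bound improves to $\lambda(r)$.*

*Proof.* **Reduction to eigenvalues.** Let $L^*$ be the dual norm. Let $\mathcal G$ be the compact set of matrices $Q$ such that $|Q_{ij}|\le a_ib_j$ for some nonnegative $a,b$ with $L(a)\le1$ and $L^*(b)\le1$. Then
$$\|T\|_{\rm reg}=\max_{Q\in\mathcal G}\mathrm{tr}(TQ).$$
Let $v$ be the minimum of $\|T\|_{\rm reg}$ over the affine space (3). By the minimax theorem, some $Q\in\mathrm{conv}\,\mathcal G$ satisfies $\mathrm{tr}(TQ)\ge v$ on this whole affine space.

Decompose $\mathbb R^n=\mathcal U_0\oplus\mathcal U_1\oplus\mathcal U_2$, with $\mathcal U=\mathcal U_0\oplus\mathcal U_1$. Condition (3) says that
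$$T=\begin{pmatrix}0&*&*\\0&I&*\\0&0&*\end{pmatrix}$$
with the starred blocks free. Since $\mathrm{tr}(TQ)$ is bounded below, the blocks $Q_{10},Q_{20},Q_{21},Q_{22}$ vanish. So $Q$ is block upper triangular, and $v\le\mathrm{tr}\,Q_{11}$. In particular, $v$ is at most a sum of $r$ eigenvalues of $Q$.

**General aggregators.** Write $Q=\sum_s\gamma_sQ^s$ as a convex combination, with $|Q^s_{ij}|\le a^s_ib^s_j$. Then
$$Q^2=\sum_{s,t}\gamma_s\gamma_t\sum_i(Q^se_i)(e_i^TQ^t).$$
The column $Q^se_i$ has $L$-norm at most $b_i^s$. The row $e_i^TQ^t$ has $L^*$-norm at most $a_i^t$. Moreover $\sum_ib_i^sa_i^t\le1$. We can therefore write
$$Q^2=\sum_\alpha w_\alpha x_\alpha y_\alpha^T,\qquad w_\alpha\ge0,\quad\sum_\alpha w_\alpha\le1,\quad L(x_\alpha)\le1,\quad L^*(y_\alpha)\le1.$$
The nonzero eigenvalues of $Q^2$, with multiplicity, are those of the matrix $\big(\sqrt{w_\alpha w_\beta}\,\langle y_\alpha,x_\beta\rangle\big)_{\alpha,\beta}$. This matrix has Frobenius norm at most $1$. By Schur's inequality, the eigenvalues $\theta_i$ of $Q$ satisfy $\sum_i|\theta_i|^4\le1$. Hölder's inequality now gives $v\le r^{3/4}$.

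**Moments.** Let $L=L_p$ and let $q$ be the conjugate exponent. Hölder's inequality gives
$$\sum_s\gamma_sa_i^sb_j^s\le\Big(\sum_s\gamma_s(a_i^s)^p\Big)^{1/p}\Big(\sum_s\gamma_s(b_j^s)^q\Big)^{1/q}=:a_ib_j,$$
with a maximum in place of a sum for an infinite exponent. Since $L$ and $L^*$ are weighted $\ell_p$ and $\ell_q$ norms, $L(a)\le1$ and $L^*(b)\le1$. Thus $|Q_{ij}|\le a_ib_j$ and $\sum_ja_jb_j\le1$.

Fix $\delta>0$, and put $D=\mathrm{diag}(a_i+\delta)$ and $Q'=D^{-1}QD$. Then $|Q'_{ij}|\le(a_j+\delta)b_j$. The characteristic polynomial of $Q_{11}$ is a real factor, of degree $r$, of that of $Q'$. By the real Jordan form, $Q'$ has an $r$-dimensional invariant subspace $F$ with $\mathrm{tr}(Q'|_F)=\mathrm{tr}\,Q_{11}$.

Definition 2.3 supplies a projection $R$ onto $F$ with $\sum_i|R_{ji}|\le\lambda(r)$ for every $j$. Hence
$$v\le\mathrm{tr}(Q'R)=\sum_{i,j}Q'_{ij}R_{ji}\le\lambda(r)\sum_j(a_j+\delta)b_j.$$
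Let $\delta\to0$. ∎

**Theorem 4.2.** *For every monotone aggregator there is an $r^{3/4}$-competitive affine edit. For each $L_p$, $1\le p\le\infty$, there is a $\lambda(r)$-competitive affine edit, and this constant is optimal.*

*Proof.* Let $\mathcal U$ consist of the affine functions of $X$, and let $\mathcal U_0$ consist of those uncorrelated with $Z$. Then $\dim(\mathcal U/\mathcal U_0)=r$. A vector $\Delta$ is an affine edit exactly when each coordinate satisfies $\Delta_i-X_i\in\mathcal U_0$.

Take $T$ from Theorem 4.1 and define $\Delta^\star_i=TX_i$. By (3), $\Delta^\star$ is an affine edit, and $\Delta^\star_i=T\Delta_i$ for every affine edit $\Delta$. The triangle inequality gives $N(\Delta^\star)\le T^{\rm abs}N(\Delta)$ pointwise. Applying $L$ proves both upper bounds. Optimality is Theorem 3.3. ∎

The eraser is thus found by one convex program: minimize $\|T\|_{\rm reg}$ subject to (3). The norm $N$ does not appear in it.

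### 4.2 Worst-Group Costs Force the Exponent 3/4

**Theorem 4.3.** *Let $r$ be a power of $4$. There are a finitely supported $X$, a concept of rank $r$, and a partition of the data into equally likely groups with the following property. For the worst-group mean, every $\rho$-competitive label-free edit has $\rho\ge r^{3/4}/\sqrt2$.*

*Proof.* Put $m=2\sqrt r$, and let $H$ be the normalized $m\times m$ Walsh–Hadamard matrix. It is symmetric and orthogonal, has trace zero, and has entries $\pm m^{-1/2}$. Our embeddings are $m\times m$ matrices, with the Frobenius inner product.

Draw independent uniform indices $u,v\in\{1,\dots,m\}$ and a uniform sign $\sigma$. Set
$$Y=\sigma e_ue_v^T,\qquad X=\sqrt m\,Y^TH.$$
The group of a point is $u$. Both $Y$ and $u$ are functions of $X$.

The operator of Lemma 3.2 is $QM=\mathbb E[X\langle Y,M\rangle]=m^{-3/2}M^TH$. Let $S=\{M:M^TH=M\}$. In an orthonormal basis where $H=\mathrm{diag}(I_{m/2},-I_{m/2})$, the members of $S$ are the block diagonal matrices with first block symmetric and second block antisymmetric. Thus $\dim S=m^2/4=r$ and $\mathrm{tr}(Q|_S)=rm^{-3/2}$. Take the labels of Lemma 3.2.

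Let $N_j(M)$ be the largest absolute entry in row $j$ of $M$. Row $v$ of $X$ has entries $\pm1$, and its other rows vanish. So $N_j(X)=\mathbf 1\{v=j\}$, and the affine edit $X$ has worst-group cost $1/m$ in every $N_j$. A $\rho$-competitive label-free edit is $S$-valued, and therefore
$$rm^{-3/2}=\mathbb E[\sigma\Delta_{uv}]\le\frac1m\sum_j\mathbb E[N_j(\Delta)\mid u=j]\le\max_j\mathrm{cost}_{N_j}(\Delta)\le\frac\rho m.$$
This gives $\rho\ge r/\sqrt m=r^{3/4}/\sqrt2$. ∎

Intuitively, the competitor spreads the damage seen by each $N_j$ evenly over the groups. An edit confined to $S$ must, on average over $j$, inflict much more of it on group $j$.

**A consequence for Banach lattices.** When $\mathcal U=\mathbb R^n$, condition (3) says that $T$ is a projection with kernel $\mathcal U_0$. Transposing, we find that *every $r$-dimensional subspace of a finite-dimensional Banach lattice is the range of a projection of regular norm at most $r^{3/4}$*.

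The exponent is sharp. In Theorem 4.3, let $\mathcal U_0$ be all functions of $X$ uncorrelated with $Z$, a subspace of codimension $r$. Any projection $T$ with this kernel gives a $\|T\|_{\rm reg}$-competitive label-free edit $(TX_i)_i$.

## 5 Log-Concave Embeddings

The examples so far are discrete. Under a standard regularity assumption, LEACE does far better.

**Theorem 5.1.** *Suppose the class-conditional laws of $X$ are log-concave and share a nonsingular covariance. Then LEACE is $C\log(2r)$-competitive for the mean-square cost. Within this family of distributions:*

1. *for every $r$, LEACE can lose a factor $c\log(2r)$;*
2. *for every sufficiently large $r$ that is a power of $2$, there is an instance on which no affine edit is $\big(c\log r/\sqrt{\log\log r}\,\big)$-competitive.*

The upper bound rests on the following inequality, proved in Appendix B. A random vector is *isotropic* if it has mean zero and identity covariance.

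**Theorem 5.2.** *Let $Y$ be isotropic and log-concave in $\mathbb R^d$, let $P$ be an orthogonal projection of rank $r$, and let $\varphi$ be a seminorm. Then*
$$\big(\mathbb E\,\varphi(PY)^2\big)^{1/2}\le C\log(2r)\,\mathbb E\,\varphi(Y).$$

*Proof of Theorem 5.1.* Write $X-\mu=m_Z+Y$, where $m_Z=\mathbb E[X\mid Z]-\mu\in S$. Choose coordinates in which $Y$ is isotropic given $Z$. Every affine edit has the form $\Delta=m_Z+AY+b$, and
$$\mathbb E|\Delta|^2=\mathbb E|m_Z|^2+\|A\|_F^2+|b|^2.$$
Since $A$ must fix $S$, the unique minimizer is $b=0$ and $A=P$, the orthogonal projection onto $S$. LEACE is optimal for every inner-product norm [2, §4.1], so $\Delta_{\rm LS}=m_Z+PY$.

For any affine edit, $m_Z=\mathbb E[\Delta\mid Z]-\mathbb E\Delta$ and $AY=\Delta-\mathbb E[\Delta\mid Z]$. By Jensen's inequality, each has $N$-cost at most $2\,\mathrm{cost}_N(\Delta)$. Apply Theorem 5.2 within each class to $\varphi=N\circ A$. As $AP=P$, this gives
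$$\mathrm{cost}_N(PY)\le C\log(2r)\,\mathrm{cost}_N(AY).$$
The triangle inequality completes the upper bound. The two lower bounds are proved in Appendix C. ∎

## 6 Limitations and Future Work

Our results are worst-case guarantees, and we have not measured the certificate $\|K\|$ on language model activations. They concern the size of the edit. The protection obtained is still linear guardedness.

The erasers of §4 require a convex program with $n^2$ variables, and a streaming construction would be needed to use them in concept scrubbing. Two quantitative gaps remain: the factor $\sqrt2$ between Theorems 4.2 and 4.3, and the factor $\sqrt{\log\log r}$ in Theorem 5.1. In particular, we do not know whether some other eraser asymptotically beats LEACE on log-concave data.

## References

[1] Y. Azar, L. Epstein, Y. Richter, G. Woeginger. All-norm approximation algorithms. *J. Algorithms* 52, 2004.

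[2] N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, S. Biderman. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

[3] P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

[4] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[5] B. Chalmers, G. Lewicki. Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant. *J. Funct. Anal.* 257, 2009.

[6] B. Chalmers, G. Lewicki. A proof of the Grünbaum conjecture. *Studia Math.* 200, 2010.

[7] Y. Chen, B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

[8] *Coordinated concept erasure for multimodal similarity models.* arXiv:2612.44042.

[9] B. Deręgowska, B. Lewandowska. A simple proof of the Grünbaum conjecture. *J. Funct. Anal.* 285, 2023. arXiv:2206.09454.

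[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[11] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014. arXiv:1306.3696.

[12] B. Grünbaum. Projection constants. *Trans. Amer. Math. Soc.* 95, 1960.

[13] P. Haghighatkhah, A. Fokkens, P. Sommerauer, B. Speckmann, K. Verbeek. Better hit the nail on the head than beat around the bush: Removing protected attributes with a single projection. *EMNLP*, 2022.

[14] F. Holstege, S. Ravfogel, B. Wouters. Preserving task-relevant information under linear concept removal. arXiv:2506.10703.

[15] W. B. Johnson, H. König, B. Maurey, J. R. Retherford. Eigenvalues of $p$-summing and $l_p$-type operators in Banach spaces. *J. Funct. Anal.* 32, 1979.

[16] M. I. Kadec, M. G. Snobar. Certain functionals on the Minkowski compactum. *Mat. Zametki* 10, 1971.

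[17] H. König. Spaces with large projection constants. *Israel J. Math.* 50, 1985.

[18] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[19] G. Pisier. Complex interpolation and regular operators between Banach lattices. *Arch. Math.* 62, 1994.

[20] L. Quirke, N. Belrose. Slowing learning by erasing simple features. arXiv:2502.02820.

[21] S. Shao, Y. Ziser, S. B. Cohen. Gold doesn't always glitter: Spectral removal of linear and nonlinear guarded attribute information. *EACL*, 2023.

## A Additional Related Work

The closest work is [2], whose optimality theorem covers inner-product norms and the mean square. Later erasers add a task-preservation constraint [14], guard against quadratic predictors [20], or coordinate edits across modalities [8]. To our knowledge, simultaneous guarantees over all norms have not been studied for concept erasure. The idea of one solution that approximates many norms at once is familiar in scheduling [1].

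The sharp constant in Theorems 3.1 and 3.3 rests on the Chalmers–Lewicki formula, and we compute no new value of $\lambda(r)$. Bounding the vector-valued extension of an orthogonal projection, as we do after (2), is the theme of the Maurey–Pisier theory of $K$-convexity. The vector $U+V$ in Theorem 3.4 is the extremizer of the elementary inequality $\|x\|_1\|x\|_\infty\le\frac{1+\sqrt r}2|x|^2$.

The link between projections and eigenvalues through trace duality is classical; see [15]. Our bound for $Q^2$ is Grothendieck's square-summability of the eigenvalues of a nuclear operator. The dual description of regular norms on $L_p$ appears in [19]. We have not found the sharp exponent $3/4$ for regular projections in the literature.

Combining the Gaussian comparisons of [11] and [4] with the third-moment bound of [18], which is closely related to [7], gives Theorem 5.2 with $\log d$ in place of $\log(2r)$; see [3, Theorem 1.2]. We follow the martingale comparison of [4, Proposition 3.2]. The new step is to track an $r\times r$ compression of the *inverse* covariance, which removes the dependence on $d$. The first example in Appendix C is a variant of the product of a cube and a cross-polytope in [3, §2.3].

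## B Proof of the Projection Inequality

We use three known facts about an isotropic log-concave vector $Y$ in $\mathbb R^n$ and a seminorm $\varphi$. Throughout, $G$ is a standard Gaussian vector.

* **Third moments** [18, Theorem 1.2 and the proof of Theorem 1.1]. For every unit vector $\theta$, $\|\mathbb E[\langle Y,\theta\rangle YY^T]\|_F^2\le8$.
* **Upper comparison** [11, Theorem 1, with the preceding bound]. $\mathbb E\varphi(Y)\le C\sqrt{\log(2n)}\,\mathbb E\varphi(G)$.
* **Borell's lemma.** $(\mathbb E\varphi(Y)^2)^{1/2}\le C\,\mathbb E\varphi(Y)$.

The vector $PY$ is isotropic and log-concave in the range of $P$. The last two facts therefore give $(\mathbb E\varphi(PY)^2)^{1/2}\le C\sqrt{\log(2r)}\,\mathbb E\varphi(PG)$. Theorem 5.2 then follows from the next lemma.

**Lemma B.1.** *In the setting of Theorem 5.2, $\mathbb E\varphi(PG)\le33\sqrt{\log(2r)}\,\mathbb E\varphi(Y)$.*

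*Proof.* We may assume $Y$ is bounded, by conditioning on a large ball, restoring isotropy and passing to the limit.

**Localization.** We use Eldan's process [10], as presented in [11, §2]. It consists of random log-concave densities $\nu_t$, driven by a Brownian motion $B_t$, with means $a_t$ and positive definite covariances $A_t$. Here $a_0=0$, $A_0=I$, and $a_t$ is a bounded martingale whose limit has the law of $Y$. They satisfy
$$da_t=A_t^{1/2}dB_t,\qquad dA_t=-A_t\,dt+\sum_iA_t^{1/2}H_iA_t^{1/2}\,dB_{t,i},$$
where $H_i=\int y_i\,yy^T\,d\nu_t(x)$ and $y=A_t^{-1/2}(x-a_t)$. Under $\nu_t$, the vector $y$ is isotropic and log-concave. The third-moment bound therefore says that $\sum_iH_i^2\preceq8I$.

**The compressed inverse covariance.** Write $P=OO^T$ with $O^TO=I_r$. Put $V=A_t^{-1/2}O$ and $M_t=V^TV=O^TA_t^{-1}O$. Itô's formula for the matrix inverse gives
$$dM_t=-\sum_iF_i\,dB_{t,i}+V^T\Big(I+\sum_iH_i^2\Big)V\,dt,\qquad F_i=V^TH_iV.$$
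Let $\tau$ be the first time that the operator norm $\|M_t\|$ reaches $2$. Before $\tau$ we have $VV^T\preceq2I$, which has three consequences:

* $A_t\succeq P/2$;
* the drift of $M_t$ is at most $9M_t\preceq18I$;
* $\sum_iF_i^2\preceq2V^T\big(\sum_iH_i^2\big)V\preceq32I$.

Let $\Phi(M)=\mathrm{tr}\,e^{\beta M}$, with $\beta=2\log(2r)\ge1$. Its second derivative in a symmetric direction $F$ is at most $\beta^2\,\mathrm{tr}(e^{\beta M}F^2)$. This follows by diagonalizing $M$ and using $\frac{e^x-e^y}{x-y}\le\frac{e^x+e^y}2$.

Before $\tau$, the drift of $\Phi(M_t)$ is thus at most $(18\beta+16\beta^2)\Phi\le34\beta^2\Phi$. Gronwall's inequality gives $\mathbb E\,\Phi(M_{T\wedge\tau})\le re^{\beta+34\beta^2T}$. On the event $\tau\le T$ we have $\Phi(M_{T\wedge\tau})\ge e^{2\beta}$. Choosing $T=1/(68\beta)$ yields
$$\mathbb P(\tau\le T)\le re^{-\beta/2}=\tfrac12.$$

**Comparison with a Gaussian.** Define the martingale
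$$z_t=a_{t\wedge\tau}+2^{-1/2}P(B_t-B_{t\wedge\tau}).$$
Its instantaneous covariance $\Gamma_t$ is bounded and satisfies $\Gamma_t\succeq P/2$. Let $\psi$ be a Gaussian mollification of $\varphi$, and put
$$u(t,x)=\mathbb E\,\psi\big(x+\sqrt{(T-t)/2}\,PG\big).$$
This function is convex in $x$, with bounded first and second spatial derivatives. The drift of $u(t,z_t)$ is $\frac12\mathrm{tr}\big(\nabla^2u\,(\Gamma_t-P/2)\big)\ge0$. Removing the mollification, we obtain
$$\mathbb E\varphi(z_T)\ge\sqrt{T/2}\;\mathbb E\varphi(PG).$$

On the other hand, $\mathbb E\varphi(a_{T\wedge\tau})\le\mathbb E\varphi(Y)$ by Jensen's inequality. The triangle inequality and the strong Markov property then give
$$\mathbb E\varphi(z_T)\le\mathbb E\varphi(Y)+\mathbb P(\tau\le T)\sqrt{T/2}\;\mathbb E\varphi(PG).$$
Hence $\mathbb E\varphi(PG)\le2\sqrt{2/T}\;\mathbb E\varphi(Y)=2\sqrt{272\log(2r)}\;\mathbb E\varphi(Y)$. ∎

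## C Lower Bounds for Log-Concave Embeddings

In both examples $d=2r$, $S=\{(x,x):x\in\mathbb R^r\}$, and $X=m_Z+Y$ with $Y$ independent of $Z$. The $r+1$ class means average to zero, span $S$, and have size at most $1$ in the norms used.

**Proof of Theorem 5.1(1).** Let $Y=(U,V)$ have independent coordinates of variance one. Those of $U$ are uniform on $[-\sqrt3,\sqrt3]$, and those of $V$ are Laplace. The edit $m_Z+(U,U)$ has $\ell_\infty$-cost at most $1+\sqrt3$. LEACE uses $m_Z+\frac12(U+V,U+V)$. By Jensen's inequality conditional on $V$, its cost is at least $\frac12\mathbb E\|V\|_\infty\ge c\log(2r)$. ∎

**Proof of Theorem 5.1(2).** We first build a vector with exponential tails in one basis and small coordinates in another.

*Construction.* Let $\ell$ be the power of $2$ with $\log^2r\le\ell<2\log^2r$. Let $H_0$ be the normalized Walsh–Hadamard matrix of size $\ell$, and put $h=\sqrt{8\log(4\ell)}$. Let $g\in\mathbb R^\ell$ have independent coordinates with density $e^{-|x|}/2$.

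Form $V\in\mathbb R^r$ from $r/\ell$ independent blocks, each distributed as $g$ conditioned on $\|H_0g\|_\infty\le h+1$. Then $V$ is symmetric and log-concave. Also $\|HV\|_\infty\le h+1$, where $H$ applies $H_0$ to each block.

*Tails.* Let $g'$ be $g$ with its first coordinate set to zero. For $|s|\le\frac12$ we have $\mathbb Ee^{sg_1}\le e^{2s^2}$. As $h\le2\sqrt\ell$ for large $r$, the Chernoff and union bounds give
$$\mathbb P(\|H_0g'\|_\infty>h)\le2\ell e^{-h^2/8}=\tfrac12.$$
Independently, $g_1\in[\frac12\log r,\sqrt\ell\,]$ with probability at least $1/(4\sqrt r)$. If this happens and $\|H_0g'\|_\infty\le h$, then $\|H_0g\|_\infty\le h+1$.

Each block of $V$ therefore has first coordinate at least $\frac12\log r$ with probability at least $1/(8\sqrt r)$. There are $r/\ell\gg\sqrt r$ blocks, so $\mathbb E\|V\|_\infty\ge\frac14\log r$ for large $r$.

*Symmetry.* Index each block by $\mathbb F_2^{\log_2\ell}$. The law of $V$ is invariant under the finite group generated by permutations of the blocks and, within any one block, the maps $e_v\mapsto e_{v+w}$ and $e_v\mapsto\pm(-1)^{w\cdot v}e_v$.

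A matrix commuting with all these sign changes is diagonal. The group is transitive on coordinates, so a matrix commuting with the whole group is scalar. The group average of $\gamma^{-1}A\gamma$ is thus $(\mathrm{tr}A/r)I$ for every matrix $A$. Since each $\gamma$ is an isometry of $\ell_\infty$, convexity gives
$$\mathbb E\|AV\|_\infty\ge\frac{|\mathrm{tr}A|}r\,\mathbb E\|V\|_\infty\ge\frac{|\mathrm{tr}A|}{4r}\log r.\tag{4}$$

*The instance.* Let $Y=(V,HV')$, where $V'$ is an independent copy of $V$. Consider the norms
$$N_1(x,y)=\|(x,y)\|_\infty,\qquad N_2(x,y)=\|(Hx,Hy)\|_\infty.$$
The edit $m_Z+(HV',HV')$ has $N_1$-cost at most $h+2$. The edit $m_Z+(V,V)$ has $N_2$-cost at most $h+2$.

A competitive affine edit is $S$-valued, so it has the form $m_Z+(f,f)+b$ with $f=AV+(I-A)HV'$. By symmetry and independence, its $N_1$-cost is at least $\mathbb E\|AV\|_\infty$. Likewise its $N_2$-cost is at least $\mathbb E\|H(I-A)HV'\|_\infty$.

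The traces of $A$ and $H(I-A)H$ sum to $r$. By (4), one of the two costs is at least $\frac18\log r$. Since $h+2\le C\sqrt{\log\log r}$, the claim follows. ∎
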